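# Value convexity up to a change of scale

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dynamic programming, Recursive preferences, Convexity, Contractivity

**Abstract.** Value convexity can replace contractivity in the theory of dynamic programming, but it depends on the scale in which values are measured. We ask which programs have it in some scale. We treat bounded monotone programs with strict boundary conditions and an aggregator that is Lipschitz and pointwise continuous in the continuation value. Such a program is value-convex in some smooth, state-dependent scale if and only if risk aversion is of second order and terminal values lose their influence geometrically, uniformly over history-dependent plans with exit. Given second order risk aversion, the same property is equivalent to contractivity in some smooth scale. Applications concern ambiguity aversion and convex formulations of robust control.

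## 1. Introduction

Dynamic programs with recursive preferences often have Bellman operators that are not contractions. Ren and Stachurski (2021) showed that the usual optimality theory survives when the aggregator is convex in the continuation value (for maximization) or concave (for minimization) and a strict boundary condition holds. Their argument rests on a fixed point theorem of Du (1990).

Optimal behavior is unaffected by an increasing transformation of values, while convexity is not. Indeed, Ren and Stachurski verify their conditions for Epstein–Zin preferences after raising the value function to a power. The reach of their theory is therefore the class of programs that become value-convex after *some* change of scale. Which programs are these?

We answer this question for smooth, state-dependent scales, assuming Lipschitz and pointwise continuity in the continuation value and strict boundary conditions at both ends. Two properties are jointly necessary and sufficient (Theorem 7). The first is that the loss from a small gamble is of second order. The second is that terminal values lose their influence at a uniform geometric rate, over all plans that may use the history and may exit with a lump sum.

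Given the first property, the second is equivalent to contractivity in some smooth scale. It is also equivalent to decay at rate $o(1/n)$, and to decay at any rate that survives small errors in rewards and discounting. In this sense value convexity is necessary, and not only sufficient, for lifetime values to be robustly determined. Section 2.7 shows that nonsmooth scales add nothing under nondegenerate risk, and removes exits when states are finite and action sets are connected.

Changes of scale have a long history in this area. Koopmans et al. (1964) constructed scales in which postponement does not increase utility differences. Marinacci and Montrucchio (2010) obtained contractions from concavity through Thompson's logarithmic metric, so that direction is familiar. Werner (2024) and Stachurski and Zhang (2026) use ordinal transformations to transfer results between models. Grand-Clément and Petrik (2025) convexify entropy-regularized robust programs by an exponential change of variables, a device related to the convexification of monotone functions in Li et al. (2001). These last papers exhibit useful transformations, whereas we characterize when a convexifying one exists.[^1]

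[^1]: Our stability condition is a quantitative form of the biconvergence of Streufert (1990). Bloise et al. (2024) and Peng et al. (2026) give spectral radius conditions for stability. The weighted norms in the latter paper correspond to linear scales. Converse results on separable contraction metrics for monotone differential equations appear in Manchester and Slotine (2017) and Kawano et al. (2020). Our proofs also borrow two standard devices: the weighted sums of converse Lyapunov theory and the distortion estimates of one-dimensional dynamics.

## 2. General results

### 2.1. Preliminaries

Throughout, $\mathsf X$ and $\mathsf A$ are separable metric spaces, and $b\mathsf X$ denotes the bounded Borel functions on $\mathsf X$ with the supremum norm and pointwise order. We write $f\ll g$ if $\inf(g-f)>0$. Let $\mathcal V$ be the order interval $[0,1]$ in $b\mathsf X$ and let $\mathcal C$ be its continuous members. For a function $F$ on $\mathsf X\times[0,1]$, put $F[v](x):=F(x,v(x))$. We use three standard facts.

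- **(F1)** On a metric space, a class of $[0,1]$-valued functions that contains the continuous ones and is closed under pointwise limits of sequences contains all the Borel ones (Kechris, 1995, Section 11).
- **(F2)** Let $\Gamma$ be a continuous correspondence from $\mathsf X$ to $\mathsf A$ with nonempty compact values. Taking suprema over $\Gamma(x)$ preserves lower semicontinuity, and there are Borel selections $\sigma_1,\sigma_2,\dots$ with $\{\sigma_i(x)\}$ dense in $\Gamma(x)$ for every $x$ (Aliprantis & Border, 2006, Chapters 17–18).
- **(F3)** On a separable metric space, the supremum of a family of lower semicontinuous functions equals that of a countable subfamily, by the Lindelöf property.

### 2.2. Programs and scales

As in Ren and Stachurski (2021), a program consists of a feasible correspondence $\Gamma$, with graph $\mathbb G$, and an aggregator $H$ on $\mathbb G\times\mathcal V$. The following conditions are always in force.

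- **(A1)** $\Gamma$ is continuous, with nonempty compact values.
- **(A2)** $H(\cdot,\cdot,v)$ is Borel for $v\in\mathcal V$ and continuous for $v\in\mathcal C$.
- **(A3)** $H(x,a,\cdot)$ is monotone increasing.
- **(A4)** $\varepsilon\leqslant H\leqslant1-\varepsilon$ for some $\varepsilon>0$.[^2]
- **(A5)** The maps $H(x,a,\cdot)$ have a common Lipschitz constant $L$, and each is continuous along pointwise convergent sequences.

[^2]: Taking the bounds to be $0$ and $1$ is a normalization. Bounded continuous $w_1,w_2$ with $w_1(x)+\varepsilon\leqslant H(x,a,w_1)\leqslant H(x,a,w_2)\leqslant w_2(x)-\varepsilon$ are reduced to this case by $z\mapsto(z-w_1(x))/(w_2(x)-w_1(x))$. We call these inequalities the *strict boundary conditions*.

When $(x,a)$ is fixed we write $H(v)$ for $H(x,a,v)$. The aggregator is *value-convex* (*value-concave*) if each of these maps is convex (concave). It is *contractive* with modulus $\beta<1$ if each has Lipschitz constant $\beta$.

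A *scale* is a bounded Borel function $g$ on $\mathsf X\times[0,1]$, continuous in its second argument, such that
$$\omega(c):=\inf_{x,z}\,\{g(x,z+c)-g(x,z)\}>0\qquad(0<c\leqslant1).$$
It is *smooth* if it is twice continuously differentiable in $z$ and $g'$, $1/g'$ and $g''$ are bounded. The aggregator *in the scale $g$* is defined on the order interval $[g[0],g[1]]$ by
$$H_g(x,a,g[v]):=g(x,H(x,a,v)).\tag{1}$$
It ranks actions as $H$ does and again satisfies the strict boundary conditions. Since $g$ is only Borel in $x$, it need not inherit the continuity in (A2). It does so when $\mathsf X$ is discrete or $g$ does not depend on $x$.

### 2.3. Risk aversion

**Assumption 2.1** (*Second Order Risk Aversion*)**.** There is a constant $k$ such that, for each $(x,a)\in\mathbb G$ and $v\in\mathcal V$, some positive linear functional $\ell$ on $b\mathsf X$ satisfies $\ell(1)\leqslant k$ and
$$H(v+h)\geqslant H(v)+\ell(h-kh^2)\quad\text{whenever }v+h\in\mathcal V.\tag{2}$$

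We call such an $\ell$ a *support* at $(x,a,v)$. By (2), the loss from a gamble with $\ell(h)=0$ is at most proportional to its second moment (cf. Segal & Spivak, 1990). Differentiability is not required. The assumption and the results of this subsection apply equally on any order interval $[w_1,w_2]$ with $w_1\ll w_2$, and they do not use (A1)–(A2).

**Lemma 1.** *Let $g$ be a smooth scale and let $t:=1/g'$.*

*(i) If $H$ is value-convex, then Assumption 2.1 holds.*

*(ii) $H$ satisfies Assumption 2.1 if and only if $H_g$ does.*

*(iii) Let Assumption 2.1 hold and let $I\subset\mathcal V$ be an order interval. Suppose that, at each $(x,a,v)$ with $v\in I$, some support satisfies*
$$\ell(t[v])\leqslant\lambda\,t(x,H(x,a,v)).\tag{3}$$
*Then $H_g$ has Lipschitz constant $\lambda$ on $g[I]$.*

**Proof.** For (i), extend $H(x,a,\cdot)$ to $b\mathsf X$ by $u\mapsto\inf_{w\in\mathcal V}\{H(w)+L\|(u-w)^+\|\}$. This is an extension because $H(u)\leqslant H(u\vee w)\leqslant H(w)+L\|(u-w)^+\|$ for $u\in\mathcal V$. It is convex, monotone and $L$-Lipschitz. Hence it has a subgradient $\ell$ at $v$, which is positive and has $\ell(1)\leqslant L$.

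For (ii), let $\ell$ be a support at $(x,a,v)$, and put $z:=H(v)$ and $\hat h:=g[v+h]-g[v]$. The constants $c_i$ below depend only on $g$ and $k$. By (2) and Taylor's theorem,
$$H(v+h)-z\geqslant E:=\ell(t[v]\hat h)-c_1\ell(\hat h^2).$$
As $\hat h$ is bounded, the Cauchy–Schwarz inequality gives $E^2\leqslant c_2\ell(\hat h^2)$. Extend $g(x,\cdot)$ to $\mathbb R$ along its tangents at $0$ and $1$. Then
$$g(x,H(v+h))-g(x,z)\geqslant g'(x,z)E-c_3E^2\geqslant\ell_g(\hat h-c_4\hat h^2),$$
where $\ell_g(f):=\ell(t[v]f)/t(x,z)$. Since $\ell_g(1)$ is uniformly bounded, $\ell_g$ is a support of $H_g$. The inverses of the maps $g(x,\cdot)$ obey the same kind of bounds, which gives the converse.

For (iii), condition (3) says that $\ell_g(1)\leqslant\lambda$. Divide the segment from $u$ to $w$ in $g[I]$ into $m$ equal steps $h$. On each step $H_g$ falls by at most $\lambda(\|h\|+c_4\|h\|^2)$. Summing and letting $m\to\infty$ gives $H_g(u)-H_g(w)\leqslant\lambda\|u-w\|$. ∎

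The next result shows that discounting can be traded for curvature.

**Proposition 2.** *If Assumption 2.1 holds and $H$ is contractive with modulus $\beta$, then $H$ is value-convex in the scale $\psi(z):=-e^{-Kz}$ for every $K>2k/(1-\beta)$.*

**Proof.** Fix $(x,a)$ and $v\ll1$, with support $\ell$. Taking $h$ to be a small positive constant in (2) shows that $\ell(1)\leqslant\beta$. For general $h$, put $E:=\ell(h-kh^2)$. By Cauchy–Schwarz, $E^2\leqslant\beta(1+k\|h\|)^2\ell(h^2)$. Hence, as $\|h\|\to0$,
$$e^{-KE}-1\leqslant-K\ell(h)+\big(Kk+\tfrac12K^2\beta+o(1)\big)\ell(h^2),$$
$$\ell(e^{-Kh}-1)\geqslant-K\ell(h)+\big(\tfrac12K^2-o(1)\big)\ell(h^2).$$
By the choice of $K$, we have $e^{-KE}-1\leqslant\ell(e^{-Kh}-1)$ for all small $h$. Together with (2), this yields
$$\psi(H(v+h))-\psi(H(v))\geqslant e^{-KH(v)}\,\ell\big(e^{Kv}(\psi[v+h]-\psi[v])\big).$$
Thus, near $\psi[v]$, the map $H_\psi$ lies above an affine function that touches it at $\psi[v]$.

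A continuous function on an interval with a local supporting line at every interior point is convex. Otherwise its excess over some chord has a positive maximum, and at the leftmost maximizer the supporting line of the excess is horizontal, a contradiction. So $H_\psi$ is convex on $\{\psi[v]:v\ll1\}$ and, by continuity, on its whole domain. ∎

We also need a distortion bound.

**Lemma 3.** *Let Assumption 2.1 hold. Let $w\leqslant v\leqslant u$ in $\mathcal V$, with $\|u-v\|\leqslant d$ and $\|v-w\|\leqslant d$. Every support at $(x,a,v)$ satisfies*
$$(1+kd)\,\ell(u-v)\leqslant e^{4kd}\,[H(u)-H(v)].\tag{4}$$
*If, in addition, $v-w\leqslant\theta(u-v)$ for some $\theta\geqslant 0$, then*
$$H(v)-H(w)\leqslant\theta e^{4kd}\,[H(u)-H(v)].\tag{5}$$

**Proof.** With $s:=1/(1+2kd)$, monotonicity and (2) give
$$H(u)-H(v)\geqslant H(v+s(u-v))-H(v)\geqslant s(1-ksd)\,\ell(u-v).$$
Since $s(1-ksd)=(1+kd)/(1+2kd)^2$, we obtain (4). Also $H(v)-H(w)\leqslant(1+kd)\ell(v-w)$ by (2), and (5) follows. ∎

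### 2.4. Plans

A *plan* $\pi$ is a sequence of Borel maps $\pi_n$ that assign to each history $(x_0,\dots,x_n)$ either an action in $\Gamma(x_n)$ or an *exit payment* in $[0,1]$. Its continuation after $x$ is the plan $\pi^x$ with $\pi^x_n:=\pi_{n+1}(x,\cdot)$. Given a terminal value $w\in\mathcal V$, set $U_0^\pi w:=w$ and
$$U^\pi_{n+1}w(x):=\begin{cases}H(x,\pi_0(x),U_n^{\pi^x}w)&\text{if }\pi_0(x)\text{ is an action},\\ \pi_0(x)&\text{if }\pi_0(x)\text{ is an exit payment}.\end{cases}$$
These values are Borel functions of the history.[^3] As $n$ grows, $U^\pi_n0$ increases and $U^\pi_n1$ decreases. The influence of terminal values is measured by the *gaps*
$$d^\pi_n:=U^\pi_n1-U^\pi_n0,\qquad\Delta_n:=\sup_\pi\|d_n^\pi\|,\qquad\Delta^g_n:=\sup_\pi\big\|g[U^\pi_n1]-g[U^\pi_n0]\big\|.$$

[^3]: If $f:\mathsf X^j\times\mathsf X\to[0,1]$ is continuous, then $H(x,a,f(y,\cdot))$ is separately continuous in $y$ and $(x,a)$, and hence jointly Borel. By (A5) and (F1), it is jointly Borel for every Borel $f$. Now use backward induction.

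The following is Du's estimate, applied to plans.

**Lemma 4.** *If $H$ is value-convex or value-concave in a scale $g$, then $\Delta_n^g\to0$ geometrically. If it is contractive in $g$ with modulus $\beta$, then $\Delta_n^g=O(\beta^n)$.*

**Proof.** The last claim is immediate by induction. In the convex case, an affine change at each state lets us take $g[0]=0$ and $g[1]=1$, so that $H_g\leqslant q$ for some $q<1$. We claim that $l_n:=g[U^\pi_n0]$ and $u_n:=g[U^\pi_n1]$ satisfy $u_n\leqslant(1-q^n)l_n+q^n$ for every plan. This is clear for $n=0$ and at states where the plan exits. Elsewhere, the claim for $\pi^x$ and convexity give
$$u_{n+1}(x)\leqslant(1-q^n)l_{n+1}(x)+q^{n+1}\leqslant(1-q^{n+1})l_{n+1}(x)+q^{n+1}.$$
Hence $u_n-l_n\leqslant q^n$. The concave case is symmetric. ∎

For $0<\delta\leqslant\varepsilon/2$, the *$\delta$-perturbed program* has actions $(a,b)\in\Gamma(x)\times[-\delta,\delta]^2$ and aggregator $(1+b_1)H(x,a,v)+b_2$. Its plans describe small, history-dependent errors in discounting and rewards. Its gaps $\Delta_n^\delta$ satisfy $\Delta_n^\delta\geqslant\Delta_n$.

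**Proposition 5.** *Under Assumption 2.1, the limit $\rho:=\lim_n\Delta_n^{1/n}$ exists. If $n\Delta_n\to0$, then $\rho<1$. If $\Delta_n^\delta\to0$, then $\rho\leqslant1/(1+\delta)$.*

**Proof.** Put $E_n:=\varepsilon^{-1}\exp(4k\sum_{j<n}\Delta_j)$. We claim that, for all plans, all $n\geqslant0$ and all $m\geqslant1$,
$$d^\pi_{n+m}\leqslant E_n\Delta_m\,(U^\pi_n1-U^\pi_{n+m}1)\leqslant E_n\Delta_m\,d_n^\pi.\tag{6}$$
Only the first inequality needs proof, and only at states where $\pi$ does not exit. For $n=0$ it follows from (A4). To pass from $n$ to $n+1$, apply (5) with $d=\Delta_n$ and
$$w=U^{\pi^x}_{n+m}0,\qquad v=U^{\pi^x}_{n+m}1,\qquad u=U^{\pi^x}_n1.$$

If $\Delta_n\not\to0$, then $\rho=1$. Otherwise $E_n^{1/n}\to1$, and iterating (6) gives $\limsup_m\Delta_m^{1/m}\leqslant(E_n\Delta_n)^{1/n}$ for each $n\geqslant1$. Taking the limit inferior over $n$ shows that $\rho$ exists. If $n\Delta_n\to0$, then $\sum_{j<n}\Delta_j=o(\log n)$, so $E_n\Delta_n\to0$ and $\rho<1$.

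For the last claim, fix $\pi$ and $n$, and define a perturbed plan $\tilde\pi$ with the same actions and exits. At a history of date $j<n$ it uses $b=(\delta,-\delta z)$, where $z$ is the value of $\pi$ at that history when the terminal value $1$ is paid at date $n+1$. The perturbed aggregator there is $z+(1+\delta)(H-z)$. At later dates it uses $b=0$. Put
$$\theta_n:=\varepsilon^{-1}(1+\delta)^{-n}\exp\Big(4k\sum_{j<n}\Delta^\delta_j\Big).$$
We claim that
$$U_n^{\tilde\pi}0\leqslant U^\pi_{n+1}1\leqslant U_n^{\tilde\pi}1\quad\text{and}\quad d^\pi_{n+1}\leqslant\theta_n\,(U^{\tilde\pi}_n1-U^\pi_{n+1}1).$$
For $n=0$ this again follows from (A4). In the inductive step, exit states are trivial. At any other state $x$, let $w:=U_{n+1}^{\pi^x}0$ and $v:=U_{n+1}^{\pi^x}1$. Let $l\leqslant v\leqslant u$ be the lower and upper $n$-period values of the perturbed plan built from $(\pi^x,n)$. The perturbed plan built from $(\pi,n+1)$ has values
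$$H(v)+(1+\delta)[H(l)-H(v)]\quad\text{and}\quad H(v)+(1+\delta)[H(u)-H(v)]$$
at $x$. These bracket $H(v)$, and (5) with $d=\Delta_n^\delta$ gives the second assertion. Hence $\Delta_{n+1}\leqslant\theta_n$, and $\theta_n^{1/n}\to1/(1+\delta)$ when $\Delta^\delta_n\to0$. ∎

### 2.5. Constructing a scale

Call an order interval $B=[b_1,b_2]$ with $b_1,b_2\in\mathcal C$ *invariant* if $b_1(x)\leqslant H(x,a,v)\leqslant b_2(x)$ for all $(x,a)\in\mathbb G$ and $v\in B$. A *$B$-plan* is one whose exit payments at $x$ lie in $[b_1(x),b_2(x)]$. Let $\Delta_n^B$ be the supremum of the gaps over $B$-plans. The main theorem needs only $B=\mathcal V$.

**Proposition 6.** *Let Assumption 2.1 hold, let $B$ be invariant and let $\limsup_n(\Delta^B_n)^{1/n}<\lambda<1$. Then there is a smooth scale for which (3) holds at every $(x,a,v)$ with $v\in B$ and for every support.*

**Proof.** Fix $\eta\in(0,1)$, to be chosen below. Define $F_0:=1$ and
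$$F_{n+1}(x,z):=\max\Big\{z,\ \sup_{a\in\Gamma(x),\,v\in B\cap\mathcal C}\Big(H(x,a,F_n[v])-\frac{|H(x,a,v)-z|}{\eta}\Big)\Big\}.\tag{7}$$
Then $z\leqslant F_n(x,z)\leqslant1$, and $F_n(x,\cdot)$ has Lipschitz constant $1/\eta$.

Each $F_n$ is lower semicontinuous. Indeed, if $F_n$ is and $v\in\mathcal C$, then $F_n[v]$ is an increasing limit of members of $\mathcal C$. By (A2), (A3) and (A5), $H(\cdot,\cdot,F_n[v])$ is then lower semicontinuous, and (F2) applies. By (F2) and (F3), the supremum in (7) can be restricted to countably many pairs $(\sigma_i(x),v_j)$. Moreover,
$$H(x,a,F_n[v])\leqslant F_{n+1}(x,H(x,a,v))\qquad(v\in B).\tag{8}$$
For continuous $v$ this follows from (7). It extends to $v=(f\vee b_1)\wedge b_2$ for every $f\in\mathcal V$ by (A5) and (F1).

Next, let $\eta_0:=0$ and $\eta_{n+1}:=\eta+L\eta_n$. We claim that for each $n$ and $v\in B$ there is a $B$-plan with
$$U^\pi_n0\leqslant v+\eta_n\quad\text{and}\quad U^\pi_n1\geqslant F_n[v]-\eta_n.\tag{9}$$
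This is trivial for $n=0$. Suppose it holds for $n$, and fix $v\in B$. Where $F_{n+1}(x,v(x))=v(x)$, exit with payment $v(x)$. Elsewhere, take the first pair $(i,j)$, in a fixed enumeration, for which the expression in (7) at $z=v(x)$ exceeds both $0$ and $F_{n+1}(x,v(x))-\eta$. Then
$$|H(x,\sigma_i(x),v_j)-v(x)|\leqslant\eta,\qquad H(x,\sigma_i(x),F_n[v_j])\geqslant F_{n+1}(x,v(x))-\eta.$$
Play $\sigma_i(x)$ and continue with the plan for $(n,v_j)$. This defines a Borel plan, which satisfies (9) for $n+1$ by (A3) and (A5).

Put $t_n(x,z):=F_n(x,z)-z$ and $D_n:=\Delta_n^B+2\eta_n$. By (9), $0\leqslant t_n(x,z)\leqslant D_n$ whenever $b_1(x)\leqslant z\leqslant b_2(x)$. Let $\ell$ be a support at $(x,a,v)$ with $v\in B$, and let $z:=H(x,a,v)$. From (4) and (8),
$$\ell(t_n[v])\leqslant e^{4kD_n}\,t_{n+1}(x,z).$$
Set $c_n:=\lambda^{-n}\exp(4k\sum_{j<n}D_j)$. If $\eta$ is replaced by $0$ in these constants, then $c_nD_n\to0$. We can therefore fix $N\geqslant 1$, and then $\eta>0$, so that $c_ND_N\leqslant\varepsilon/2$. Since $t_0(x,z)=1-z\geqslant\varepsilon$, the function $\tau:=\sum_{n<N}c_nt_n$ satisfies
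$$\ell(\tau[v])\leqslant\lambda\sum_{n=1}^Nc_nt_n(x,z)\leqslant\lambda\tau(x,z)-\lambda\varepsilon/2.$$

Finally, $\tau$ is bounded, nonnegative, Borel and uniformly Lipschitz in $z$. Mollify it in $z$ and add a small positive constant. This gives a function $t$ with $t$, $1/t$ and $t'$ bounded and $|t-\tau|\leqslant\lambda\varepsilon/(2k+2)$. Then (3) holds, and $g(x,z):=\int_0^z\mathrm ds/t(x,s)$ is the required scale. ∎

### 2.6. Main result

**Theorem 7.** *Let (A1)–(A5) hold. Then $H$ is value-convex in some smooth scale if and only if Assumption 2.1 holds and $\Delta_n\to0$ geometrically. Moreover, under Assumption 2.1, the following are equivalent:*

*(a) $H$ is value-convex in some smooth scale.*

*(b) $H$ is contractive in some smooth scale.*

*(c) $\rho<1$.*

*(d) $n\Delta_n\to0$.*

*(e) $\Delta_n^\delta\to0$ for some $\delta\in(0,\varepsilon/2]$.*

*When they hold, $\rho$ is the infimum of the moduli attainable in (b).*

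**Proof.** Suppose that $H_g$ is value-convex for a smooth $g$. As $H_g$ is Lipschitz, Lemma 1(i)–(ii) gives Assumption 2.1. As $\Delta_n\leqslant\|1/g'\|\Delta_n^g$, Lemma 4 gives geometric decay. This proves necessity, and also that (a) implies (c).

Now let Assumption 2.1 hold. If $\rho<\lambda<1$, then Proposition 6 with $B=\mathcal V$ and Lemma 1(iii) provide a smooth scale in which $H$ has modulus $\lambda$. Thus (c) implies (b). By Lemma 4, no modulus in (b) is below $\rho$, which proves the last statement.

Under (b), the contractive aggregator $H_g$ satisfies Assumption 2.1 by Lemma 1(ii). By Proposition 2, $H$ is value-convex in the smooth scale $-e^{-Kg}$ for large $K$. Hence (b) implies (a), which completes the proof of sufficiency.

Clearly (c) implies (d), and by Proposition 5 each of (d) and (e) implies (c). It remains to derive (e) from (b). In the scale $g$, the perturbed aggregator is $g_x\circ\varphi\circ g_x^{-1}\circ H_g$, where $g_x:=g(x,\cdot)$ and $\varphi(z):=(1+b_1)z+b_2$. Since $|\varphi(z)-z|\leqslant2\delta$, the derivative of $g_x\circ\varphi\circ g_x^{-1}$ is at most $1+O(\delta)$, uniformly in $x$. So the perturbed program is contractive in $g$ for small $\delta$, and its gaps vanish. ∎

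Applying Theorem 7 to $1-H(x,a,1-v)$, which has the same gaps, characterizes value concavity. The only change is that (2) becomes $H(v+h)\leqslant H(v)+\ell(h+kh^2)$. In particular, suppose that the supports can be chosen with
$$|H(v+h)-H(v)-\ell(h)|\leqslant k\,\ell(h^2).\tag{10}$$
Then *value convexity, value concavity and contractivity are all equivalent up to a smooth change of scale.*

### 2.7. Extensions

One might expect nonsmooth scales to convexify more programs. Given Assumption 2.1, they do not when every action involves some risk.

**Assumption 2.2** (*Nondegenerate Risk*)**.** There is a $c>0$ such that each $(x,a)\in\mathbb G$ admits a probability measure $Q$ on $\mathsf X$ and a Borel set $S$ with $c\leqslant Q(S)\leqslant1-c$ and
$$c\int(u-v)\,\mathrm dQ\leqslant H(u)-H(v)\leqslant\frac1c\int(u-v)\,\mathrm dQ\qquad(v\leqslant u\text{ in }\mathcal V).$$

**Proposition 8.** *Let Assumptions 2.1 and 2.2 hold. If $H$ is value-convex, value-concave or contractive in any scale, smooth or not, then (a)–(e) hold.*

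**Proof.** By Lemma 4, it suffices to show that $\Delta_n\leqslant3\Delta_n^g/\omega(c^2)$ for every scale $g$ and all $n\geqslant2$. Fix $\pi$ and $x$ with $D:=d^\pi_n(x)>0$. Put $a:=\pi_0(x)$, $l:=U^{\pi^x}_{n-1}0$ and $u:=U^{\pi^x}_{n-1}1$. Replacing $S$ by its complement if necessary, we have $\int_S(u-l)\,\mathrm dQ\geqslant cD/2$.

For $s\in[0,1]$, modify $\pi^x$ so that it exits at once with payment $s$ from initial states outside $S$. Let $p(s)$ be the resulting lower $n$-period value at $x$. The upper value is at least $p(s)+\gamma$, where $\gamma:=c^2D/2$. Hence
$$g(x,p(s)+\gamma)-g(x,p(s))\leqslant\Delta^g_n.$$
The function $p$ is continuous and $p(1)-p(0)\geqslant c^2$, so its range contains $p(0)+j\gamma$ for $0\leqslant j<\lceil2/D\rceil$. Summing over these points gives $\omega(c^2)\leqslant\lceil2/D\rceil\Delta_n^g\leqslant3\Delta^g_n/D$. ∎

With finite states and connected action sets, exits can be dropped, provided that we are free to choose the bounds. Call a plan without exits a *policy*. Call $[w_1,w_2]\subset\mathcal V$ *absorbing* if it satisfies the strict boundary conditions and, for some $n$, contains $U_n^\pi0$ and $U_n^\pi1$ for every policy $\pi$.

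**Proposition 9.** *Let Assumption 2.1 hold, let $\mathsf X$ be finite and let each $\Gamma(x)$ be connected. Then $H$ is value-convex in a smooth scale on some absorbing interval if and only if $\|d_n^\pi\|\to0$ geometrically for each policy $\pi$, with constants that may depend on $\pi$.*

**Proof.** Necessity follows from Lemma 4 on the absorbing interval, since $U_m^\pi w_1\leqslant U^\pi_{m+n}0\leqslant U^\pi_{m+n}1\leqslant U^\pi_mw_2$.

For sufficiency, note that the set of policies is a countable product of the sets $\Gamma(x)$. It is compact and connected, and $U^\pi_n0$ and $U^\pi_n1$ are continuous in $\pi$. Define $\Delta_n^0$ and $E_n^0$ as before, using policies only. The proof of (6) remains valid for these quantities. By Dini's theorem $\Delta^0_n\to0$, so $E^0_n=e^{o(n)}$. Each policy therefore has an $n\geqslant1$ with $E^0_n\|d^\pi_n\|<1/2$, and by compactness $n$ can be bounded by a common $N$. Now (6) gives $\Delta^0_m\leqslant\Delta^0_{m-N}/2$ for $m>N$, so $\Delta^0_n\to0$ geometrically.

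The lifetime value $v_\pi:=\lim_nU^\pi_n0$ is continuous in $\pi$, so the values $v_\pi(x)$ fill an interval $[b_1(x),b_2(x)]\subset[\varepsilon,1-\varepsilon]$. Behavior after different initial states can be chosen independently. Hence every member of $B:=[b_1,b_2]$ is some $v_\pi$, and $B$ is invariant. Replacing each exit of a $B$-plan by a policy with the same lifetime value can only widen the gaps, so $\Delta_n^B\leqslant\Delta_n^0$. Proposition 6 provides a smooth scale $g$ and a $\lambda<1$ satisfying (3) on $B$.

Fix $\lambda'\in(\lambda,1)$. The set of $(x,a,v,\ell)$ with $\ell$ a support at $(x,a,v)$ is compact, so (3) holds with $\lambda'$ on a neighborhood of $B$. For small $s>0$, this neighborhood contains the interval defined by $g[w_1]=g[b_1]-s$ and $g[w_2]=g[b_2]+s$. By Lemma 1(iii), $H_g$ has modulus $\lambda'$ there. In particular, $H_g(x,a,g[w_2])\leqslant g[b_2](x)+\lambda's$, and symmetrically at $w_1$. As $\Delta^0_n\to0$, the interval is absorbing. It satisfies (b), and Theorem 7 applies. ∎

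## 3. Applications

### 3.1. Smooth recursive preferences

Let $w_1<w_2$ be constants and consider
$$H(x,a,v)=W\Big(x,a,\ \phi^{-1}\Big(\int\phi\circ u^{-1}\Big(\int u(v)\,\mathrm dP_\theta(x,a)\Big)\,\mu(x,\mathrm d\theta)\Big)\Big),$$
where $P$ and $\mu$ are stochastic kernels. This covers Epstein–Zin preferences on positive intervals, risk-sensitive preferences, and smooth ambiguity preferences (Klibanoff et al., 2009). Assume (A1), (A2) and the strict boundary conditions. Assume also that $u$, $\phi$ and $W(x,a,\cdot)$ are twice continuously differentiable on $[w_1,w_2]$, with both derivatives uniformly bounded and the first uniformly positive.

Then (10) holds. It is trivial for the evaluations $v\mapsto v(x')$, and it survives integration against probability measures. It also survives composition with a function $f$ of the kind just described, with $\ell$ replaced by $f'\ell$. To see this, note that (10) and Cauchy–Schwarz bound the squared increment by a multiple of $\ell(h^2)$, and apply Taylor's theorem. Condition (A5) follows from (10) and dominated convergence. Throughout this class, therefore, value convexity, value concavity and contractivity in some smooth scale are the same property.

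For a concrete case, Jaśkiewicz and Nowak (2026) study
$$H=\big[(1-\beta)r(x,a)^p+\beta M(v)^p\big]^{1/p},\qquad M(v)=-\frac1\gamma\log\int e^{-\gamma v}\,\mathrm dP(x,a),$$
where $0\neq p<1$, $\gamma>0$ and $0<r_0\leqslant r\leqslant r_1$. They observe that Du's theorem does not apply, since maximization destroys concavity.

Take $0<\beta<1$ and $[w_1,w_2]=[r_0/2,2r_1]$. As $M$ is concave and $M(0)=0$, the derivative $\ell$ of $H$ at $v$ satisfies $\ell(v)\leqslant\beta M^pH^{1-p}\leqslant\lambda H$ for a constant $\lambda<1$. This is (3) for the scale $\log z$. By Lemma 1 and Proposition 2, $H$ is value-convex in the scale $-z^{-K}$ for large $K$. This scale does not depend on the state, so under (A1)–(A2) the maximization theory of Ren and Stachurski (2021) does apply after rescaling.

### 3.2. Convex formulations and robust control

Let $\mathsf X$ and $\mathsf A$ be finite. Suppose that each $H(x,a,\cdot)$ is twice continuously differentiable, and that each of its partial derivatives is either identically zero or positive throughout $\mathcal V$. Taylor's theorem and compactness give (10). If $H$ is contractive, then, with $\psi$ as in Proposition 2,
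$$\min\Big\{\sum_xu(x)\ :\ \psi(0)\leqslant u\leqslant\psi(1),\ \ H_\psi(x,a,u)\leqslant u(x)\text{ on }\mathbb G\Big\}$$
is a convex optimization problem. Iterating the Bellman operator from a feasible point produces a sequence that decreases to $\psi[v^*]$, where $v^*$ is the value function. So $\psi[v^*]$ is the unique solution. Exact convex formulations, like that of Grand-Clément and Petrik (2025), thus exist for all such programs, with no need for entropic structure. We make no claim about their numerical conditioning.

Some regularity is needed. Consider the robust aggregator $H=r+\beta\min_{P\in\mathcal P}\int v\,\mathrm dP$ with $0<\beta<1$, and suppose that the compact set $\mathcal P$ has at least two elements at some $(x,a)$. Take $v$ constant and interior. Adding (2) for $sh$ and $-sh$, with $s>0$ small, would give
$$\beta\Big(\max_{P\in\mathcal P}\int h\,\mathrm dP-\min_{P\in\mathcal P}\int h\,\mathrm dP\Big)\leqslant2k^2s\|h\|^2.$$
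This fails for some $h$ as $s\to0$. By Theorem 7, this contractive program is value-convex in no smooth scale.

### 3.3. Limits of the equivalence

Three examples with a single state delimit the results.

First, let there be one action, with $H(v)=v-\frac12(v-\frac12)|v-\frac12|$. Then (10) holds with $k=1$. The iterates $y_n:=H^n(1)-\frac12$ satisfy $y_{n+1}=y_n-y_n^2/2$, so $\Delta_n=2y_n\sim4/n$. Hence $o(1/n)$ in (d) cannot be weakened to $O(1/n)$. Also, an increasing $g$ with $g\circ H=g/2$ can be chosen on $[0,H(0)]$ and $[H(1),1]$ and extended along orbits, with $g(\frac12)=0$. So $H$ is affine in a nonsmooth scale, and Assumption 2.2 cannot be dropped from Proposition 8.

Second, let there be two actions, with smooth aggregators $f_-\leqslant f_+$ that have positive derivatives and equal $v\pm\frac18$ on $[\frac14,\frac34]$. Choose each to have a single fixed point, at which its slope is below one. The Bellman operator and both stationary policy operators are then geometrically stable. Yet $f_-\circ f_+$ is the identity on $[\frac14,\frac58]$, so $\Delta_n\geqslant\frac38$. By Lemma 4, no scale gives value convexity. Stationary policies alone therefore cannot characterize it.

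Third, take the value-convex program with aggregators $f_1(v)=\frac14+\frac12v$ and $f_2(v)=\frac18+\frac34v^4$. They cross at some $z\in(\frac12,1)$, where $f_2'(z)/f_1'(z)>4$. A smooth change of scale preserves this ratio, and also the slope $\frac12$ of $f_1$ at its fixed point $\frac12$. If $f_1$ is convex in the new scale, its slope at the crossing is at least $\frac12$, and that of $f_2$ exceeds $2$. Thus (a) and (b) both hold, but never in the same smooth scale.

## 4. Conclusion

Under (A1)–(A5), value convexity up to a smooth change of scale amounts to second order risk aversion together with uniform geometric stability of plans. Given the former, it describes the same programs as contractivity, although the two properties may require different scales. We have not treated unbounded values, or the question of when the scale can be chosen continuous in the state.
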